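# Periodic bias in local composite quantile regression with an endogenous random walk regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2016) analysed local composite quantile regression (CQR) for Harris recurrent regressors that are independent of the errors. They suggested that Harris recurrence of the compound process might replace independence. We study how far independence can be relaxed for a random walk whose i.i.d. increments have mean zero, finite variance and a bounded density. We first construct two models with different regression functions and identical observations, each with i.i.d. symmetric errors and a Harris recurrent compound process. We then prove that, whenever the increments and errors are jointly stationary and $\alpha$-mixing, the limiting law of the errors observed near a point is a periodic function of that point. If these laws have unique quantiles, the local CQR estimator converges, in measure over the evaluation point, to the regression function plus the scale function times a periodic function. For Gaussian increments and symmetric errors, mixing faster than every geometric rate removes the periodic term, and no geometric rate is enough. Finally, consider Gaussian increments, finite dependence, homoscedastic errors of bounded variance, and a bounded regression function with bounded $s$th derivative. In this class the pointwise minimax rate is $(\log n)^{-s/2}$.

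## 1. Introduction

Nonparametric regression with nonstationary regressors has been developed along two lines. One uses the regeneration structure of recurrent Markov chains (Karlsen and Tjøstheim, 2001; Karlsen et al., 2007), and the other uses the local time of integrated processes (Wang and Phillips, 2009). In both, nonstationarity slows down local smoothing. It also seems to offer something in return, because smoothing on an integrated regressor can remain consistent under endogeneity, without instruments and without an ill-posed inverse problem.

We consider the model

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad X_t=X_{t-1}+v_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $\{v_t\}$ is i.i.d. This is the leading nonstationary example of Li and Li (2016), who extended the local CQR method of Kai et al. (2010) to Harris recurrent regressors. For i.i.d. symmetric errors independent of $\{X_t\}$, their local linear estimator has rate $n^{-1/5}$ in (1.1). They remarked that the errors could be $\alpha$-mixing, and that independence might be replaced by Harris recurrence of $\{(X_t,e_t)\}$.

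The existing results are encouraging. Wang and Phillips (2009) obtained the exogenous rate when $e_t$ is a function of finitely many innovations of the regressor and of independent noise. Wang and Phillips (2016) and Duffy (2017) treated linear process errors, and Honda (2013) treated local median regression. Karlsen et al. (2007) studied a Markovian compound process under additional conditions that control the bias. They also gave the usual explanation, which is that a stationary error cannot keep track of a nonstationary regressor. Duffy (2017) noted that it is unclear how to make this idea precise. We know of no description of what happens under joint stationarity and mixing alone.

In this paper we show that a stationary mixing error can keep track of exactly one feature of the level of a random walk, namely its position modulo a period. Under the assumptions of Section 3, there are three main conclusions.

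First, the proposed relaxation fails. For every admissible increment density, $m$ can be unidentified although the errors are i.i.d., the compound process is Harris recurrent, and $\{(v_t,e_t)\}$ is geometrically mixing.

Second, periodicity is the only obstruction to consistency. This needs no mixing rate, no error moments and no model for the endogeneity. It yields a sharp condition on the mixing rate for consistency, in measure, of local CQR.

Third, consistency does not restore the rate. For a Gaussian walk and finitely dependent $\{(v_t,e_t)\}$, the minimax rate in the homoscedastic class of Section 4 is $1/\log n$ for twice differentiable $m$.

The periodic obstruction is related to the notion of a walk that is lattice up to a coboundary. This notion is familiar from renewal and recurrence theory for stationary and Markov increments (Berbee, 1979; Alsmeyer, 2001). Our proof uses a concrete version of the flow associated with a cocycle (Schmidt, 1977) and shows that $\alpha$-mixing confines this flow to one orbit. Shrinking bandwidths need a separate entropy argument, since ergodicity alone does not justify kernel smoothing (Györfi and Lugosi, 1992).

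Section 2 describes the setting and the estimator. Section 3 gives the counterexample and the limit theory, and Section 4 gives the minimax rate. Section 5 contains two examples and Section 6 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Random walks with dependent errors

Let $\xi_t=(v_t,e_t)$, $t\in\mathbb Z$. Define $S_t$ by $S_0=0$ and $S_t-S_{t-1}=v_t$, so that $X_t=X_0+S_t$. Unless stated otherwise, $X_0$ is an arbitrary real random variable. Put

$$\alpha(k)=\sup\big\{|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|:\ A\in\sigma(\xi_t:t\le0),\ B\in\sigma(\xi_t:t>k)\big\}.$$

Thus $\alpha(k)=0$ means that $\{\xi_t\}$ is $k$-dependent.

Suppose that the $v_t$ are i.i.d. with mean zero, finite variance and a bounded density. Then $\{S_t\}$ is Harris recurrent, and Lebesgue measure is invariant. Let $D_n=\sum_{t=1}^nI(0\le S_t\le1)$. For every bounded integrable $g$,

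$$\frac1{D_n}\sum_{t=1}^ng(S_t)\to\int g\quad\text{a.s.},\qquad \frac{D_n}{\sqrt n}\xrightarrow{d}c\,|\mathsf N(0,1)|,\quad c>0. \tag{2.1}$$

See Revuz (1984, Chapters 3 and 4) and Kallianpur and Robbins (1954). The same facts hold for the reversed walk $\{S_{-t}\}$.

Let $\varphi$ be the characteristic function of $v_t$. The speed at which the walk forgets its position modulo $L$ is measured by

$$\lambda(L)=\sup_{j\in\mathbb Z\setminus\{0\}}|\varphi(2\pi j/L)|.$$

The Riemann–Lebesgue lemma gives $\lambda(L)<1$, and $\lambda(L)\to0$ as $L\to0$. We have $\lambda(L)=0$ exactly when $v_t$ is uniform modulo $L$. For standard normal increments, $\lambda(L)=\exp(-2\pi^2/L^2)$.

### 2.2. Local polynomial CQR estimators

Fix positive integers $M$ and $q$. Let $\tau_k=k/(M+1)$ and $\rho_\tau(z)=z\{\tau-I(z<0)\}$. Take any measurable minimizer $(\hat a_1,\dots,\hat a_M,\hat d_1,\dots,\hat d_q)$ of

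$$\sum_{k=1}^M\sum_{t=1}^n\rho_{\tau_k}\Big[Y_t-a_k-\sum_{j=1}^qd_j(X_t-x)^j\Big]K\Big(\frac{X_t-x}h\Big). \tag{2.2}$$

The estimator of Kai et al. (2010) and Li and Li (2016) is $\hat m(x)=M^{-1}\sum_k\hat a_k$.

## 3. Asymptotic theory

We use the following conditions.

**Assumption 1.** The $v_t$ are i.i.d. with mean zero, finite variance and a bounded density $f$.

**Assumption 2.** The process $\{\xi_t\}$ is strictly stationary and $\alpha(k)\to0$. The law $F$ of $e_t$ is symmetric about zero and has a positive continuous density.

**Assumption 3.** The functions $m$ and $\sigma$ are continuous, and $\sigma>0$.

**Assumption 4.** The kernel $K$ is a symmetric continuous density supported in $[-1,1]$. The bandwidth is deterministic, with $h\to0$ and $\sqrt n\,h\to\infty$.

Assumption 2 lets $e_t$ depend on past, present and future increments. Assumption 4 covers all the bandwidths that Li and Li (2016) allow for a random walk.

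We begin with the counterexample.

**Theorem 3.1.** *Let $f$ be as in Assumption 1 and let $L>0$. There is an $\epsilon>0$ with the following property. Let $b$ be continuous, with $b(x+L/2)=-b(x)$ and $\|b\|_\infty\le\epsilon$. Let $X_0$ be uniform on $[0,L)$ and independent of the increments. Then $\{Y_t\}$ can be constructed so that, both for $m=0$ and for $m=b$, the errors $e_t=Y_t-m(X_t)$ satisfy the following.*

(i) *They are i.i.d., and Assumption 2 holds with $\alpha(k)\le\lambda(L)^k$ for $k\ge1$.*

(ii) *The process $\{(X_t,e_t):t\ge0\}$ is a Harris recurrent Markov chain.*

Take $b(x)=\epsilon\cos(2\pi x/L)$. Both models satisfy every condition that Li and Li (2016) place on the data, except independence. Their observations are identical, so no estimator is consistent in both. Harris recurrence of the compound process therefore cannot replace independence.

The next theorem shows that periodicity is forced by the assumptions.

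**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold. There exist $L>0$, a random variable $U$ uniform on $[0,L)$, and nonrandom probability laws $G_u$ on $\mathbb R$, measurable and $L$-periodic in $u$, with the following properties. We have $L^{-1}\int_0^LG_u\,du=F$. Almost surely,*

$$\frac1{D_n}\sum_{t=1}^n\psi(S_t,e_t)\to\iint\psi(x,e)\,G_{U+x}(de)\,dx \tag{3.1}$$

*for all bounded continuous $\psi$ that vanish for large $|x|$. Moreover, either $G_u=F$ for all $u$, or*

$$\alpha(k)\ge\lambda(L)^k/8\quad\text{for all }k\ge1. \tag{3.2}$$

The exponential rate in (3.2) matches the one in Theorem 3.1. For standard normal increments and $\alpha(k)=O(r^k)$ with $0<r<1$, a nontrivial period satisfies $L\le\pi\sqrt{2/\log(1/r)}$.

**Theorem 3.3.** *Suppose that Assumptions 1–4 hold. Suppose also that, for almost every $u$, the law $G_u$ has a unique $\tau_k$-quantile $c_k(u)$ for $k=1,\dots,M$. Let $\bar c=M^{-1}\sum_kc_k$, which is $L$-periodic. Then, for all $A,\delta>0$,*

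$$\int_{-A}^A\mathsf P\Big(\big|\hat m(x)-m(x)-\sigma(x)\,\bar c(U+x-X_0)\big|>\delta\Big)dx\to0. \tag{3.3}$$

We call an estimator *consistent in measure* if (3.3) holds with $\bar c=0$. When $G_u=F$, the quantiles are automatically unique and symmetry gives $\bar c=0$.

**Corollary 3.1.** (i) *Suppose that Assumptions 1–4 hold, that $\liminf_k\alpha(k)^{1/k}=0$, and that $\lambda(L)>0$ for all $L$. Then $\hat m$ is consistent in measure.*

(ii) *Let $f$ satisfy Assumption 1 and let $0<r<1$. No estimator is consistent in measure in all models with this $f$ that satisfy Assumptions 1–3, have i.i.d. errors, and have $\alpha(k)\le r^k$. If $\lambda(L)=0$ for some $L$, the same is true with $\alpha(1)=0$.*

Thus finite dependence guarantees consistency for Gaussian increments, but not for uniform increments. Theorem 3.2 also limits the possible failure of identification.

**Corollary 3.2.** *Suppose that two models satisfy Assumptions 1–3 with $\sigma\equiv1$ and give the same law to $\{(X_t,Y_t):t\ge1\}$. Then the difference $m_1-m_2$ of their regression functions is almost everywhere a difference of two measurable periodic functions. If $m_1-m_2$ also has a finite or infinite limit at $+\infty$, then $m_1=m_2$.*

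For example, in the homoscedastic model $m$ is identified within the class of functions that are a polynomial plus a continuous function convergent at $+\infty$, whatever the form of the endogeneity.

## 4. The minimax rate under finite dependence

We now ask what rate is available in a case where Corollary 3.1 gives consistency. Fix integers $k_0,s\ge1$, a constant $B\ge2$ and a point $x_0$. Let $\mathcal P$ be the class of models satisfying Assumptions 1–3 with

$$v_t\sim\mathsf N(0,1),\quad X_0=0,\quad\sigma\equiv1,\quad\alpha(k_0)=0,\quad\mathsf Ee_t^2\le B,\quad\|m\|_\infty\le B,\quad\|m^{(s)}\|_\infty\le B.$$

**Theorem 4.1.** (i) *There is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\mathcal P}\ \mathsf P\big(|\tilde m-m(x_0)|\ge c(\log n)^{-s/2}\big)\ge\frac13,$$

*where the infimum is over all estimators. This remains true on the subclass in which $\alpha(1)=0$ and $e_t$ is independent of $\{\xi_r:r<t\}$.*

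(ii) *There is an estimator with $\tilde m-m(x_0)=O_P((\log n)^{-s/2})$ uniformly over $\mathcal P$.*

For a random walk, errors of the form used by Wang and Phillips (2009) make $\{\xi_t\}$ finitely dependent. Part (i) shows that finite dependence alone cannot deliver their polynomial rate uniformly. Part (ii) uses a lag of the regressor as an instrument, together with a deconvolution kernel. The rate is that of Gaussian deconvolution (Fan, 1991) and of severely ill-posed instrumental regression (Chen and Reiss, 2011).

## 5. Examples

In both examples, $\{v_t\}$ and $\{z_t\}$ are independent sequences of i.i.d. standard normal variables.

**Example 5.1.** Li and Li (2016) simulate $Y_t=\sin X_t+2\exp(-16X_t^2)+z_t$. Start the walk from an independent uniform point of $[0,2\pi)$ instead of zero. For every real $c$, the same data follow (1.1) with

$$m(x)=(1-c)\sin x+2\exp(-16x^2),\qquad e_t=z_t+c\sin X_t.$$

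By Lemma A.1 below, Assumption 2 holds with $\alpha(k)\le e^{-k/2}$. Hence the coefficient of the sine is not identified at all. By Corollary 3.2, changing only the coefficient of the exponential term always changes the law of the data.

**Example 5.2.** Let $X_0=0$, $\sigma\equiv1$ and $e_t=z_t+\gamma(S_t)$, where $\gamma$ is an independent stationary Ornstein–Uhlenbeck process on $\mathbb R$. Then $\{\xi_t\}$ is strictly stationary. Given $\gamma$, this is an exogenous model with regression function $m+\gamma$. The limiting bias is therefore $\gamma$, which is not periodic. So the mixing condition cannot be omitted from Theorem 3.2.

## 6. Conclusion and discussion

For a random walk regressor, replacing independence by joint stationarity and mixing can introduce a bias equal to the scale function times a periodic function. Harris recurrence of the compound process does not exclude it. Even when it is excluded, a nearly periodic dependence can make the minimax rate logarithmic.

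Our arguments use translation invariance and do not cover general Harris chains. Theorem 3.3 concerns convergence in measure and makes no claim at a prescribed point. The estimator in Theorem 4.1(ii) needs homoscedastic errors with a finite variance, and we do not know whether local CQR attains the same rate.

## Appendix. Proofs of the main results

Write $\mathbb T=\mathbb R/L\mathbb Z$. The letter $C$ denotes constants that may vary.

**Lemma A.1.** *Let $\iota_t$, $t\in\mathbb Z$, be i.i.d. vectors with a component $w_t\in\mathbb T$. Let $U_0$ be independent of them and uniform on $\mathbb T$, and let $U_t=U_{t-1}+w_t$ for all $t$. Then each $U_t$ is uniform and independent of the whole sequence $\{\iota_r\}$. If $\xi_t$ is a fixed function of $(U_t,\iota_t)$, then $\{\xi_t\}$ is strictly stationary and*

$$\alpha(k)\le\sup_{j\ne0}|\mathsf E\exp(2\pi ijw_1/L)|^k.$$

**Proof.** The first claim follows by conditioning on $\{\iota_r\}$, and it implies stationarity. An event $A\in\sigma(\xi_t:t\le0)$ is determined by $U_0$ and $(\iota_t)_{t\le0}$. An event $B\in\sigma(\xi_t:t>k)$ is determined by $U_k$ and $(\iota_t)_{t>k}$. These two blocks of innovations and the pair $(U_0,U_k)$ are mutually independent. Hence

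$$\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)=\mathsf{Cov}(g_1(U_0),g_2(U_k))$$

for functions $g_1,g_2$ with values in $[0,1]$. Fourier expansion and the Cauchy–Schwarz inequality give the bound. ∎

**Proof of Theorem 3.1.** For continuous $\psi$ on $\mathbb T$, let $\Pi\psi(u)=\mathsf E\psi(u+v_1)$ and $\Pi^*\psi(u)=\mathsf E\psi(u-v_1)$. On functions of integral zero, $\Pi\Pi^*$ acts as convolution with $f_*-1/L$, where $f_*$ is the density of $v_1-v_2$ modulo $L$. The spectral radius of $f_*-1/L$ in the convolution algebra $L^1(\mathbb T)$ is $\lambda(L)^2<1$. Therefore

$$\sum_{r\ge0}\|(\Pi\Pi^*)^r\psi\|_\infty\le C\|\psi\|_\infty\quad\text{whenever }\int_{\mathbb T}\psi=0.$$

Let $g$ be the logistic density. Put $g_y(u)=g(y-b(u))$ and $\bar g(y)=L^{-1}\int_{\mathbb T}g_y$. The density $\bar g$ is positive and continuous, and it is symmetric because $b(u+L/2)=-b(u)$. Since $|(\log g)'|\le1$, we have $|g_y(u)-g(y)|\le2\epsilon g(y)$ for $\epsilon\le1$. Define

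$$A_y=\sum_{r\ge0}(\Pi\Pi^*)^r\,\Pi\big(g_y-\bar g(y)\big),\qquad p(y\mid u,u')=g_y(u')-A_y(u)+\Pi^*A_y(u').$$

Then $\|A_y\|_\infty\le C\epsilon g(y)$ and $\int A_y(u)\,dy=0$. For small $\epsilon$, it follows that $p(\cdot\mid u,u')$ is a probability density bounded below by $g/2$. The definitions and the identity $A_y-\Pi\Pi^*A_y=\Pi g_y-\bar g(y)$ give

$$\mathsf E\,p(y\mid u,u+v_1)=\bar g(y),\qquad\mathsf E\,p(y\mid u'-v_1,u')=g(y-b(u')). \tag{A.1}$$

Let $U_t=X_t\bmod L$, and let the $\zeta_t$ be i.i.d. uniform on $(0,1)$, independently of the walk. Define $Y_t$ as the $\zeta_t$-quantile of $p(\cdot\mid U_{t-1},U_t)$. Lemma A.1 gives stationarity and the mixing bound in both models.

Condition on $U_{t-1}$ and $(v_r,\zeta_r)_{r<t}$, which determine $(Y_r)_{r<t}$. By the first identity in (A.1), $Y_t$ has conditional density $\bar g$. Hence $\{Y_t\}$ is i.i.d.

Now condition on $U_t$ and $(v_r,\zeta_r)_{r>t}$, which determine $(Y_r-b(X_r))_{r>t}$. By Lemma A.1, $(v_t,\zeta_t)$ is independent of these variables. By the second identity in (A.1), $Y_t-b(X_t)$ has conditional density $g$. Hence $\{Y_t-b(X_t)\}$ is also i.i.d. This proves (i).

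In either model, $(X_t,e_t)$ is Markov with transition density $f(x'-x)\,p(e'+m(x')\mid x,x')$. Let $E\subset\mathbb R^2$ have positive Lebesgue measure. The probability of entering $E$ in one step depends only on $x$, and its integral over $x$ is positive. It is therefore bounded away from zero on a set of $x$ of positive measure. From any starting point, the walk visits that set infinitely often almost surely. The conditional Borel–Cantelli lemma shows that $E$ is also visited infinitely often, which proves (ii). ∎

The next lemma is where mixing enters. Its proof uses the random half-space device of Goemans and Williamson (1995).

**Lemma A.2.** *Let $(\theta_r)_{r\in\mathbb R}$ be a continuous flow on a compact metric space. Let $Z$ be a random point and $S$ a real random variable such that $Z'=\theta_SZ$ has the law of $Z$. If this law gives every orbit probability zero, then*

$$\sup_{A\ \mathrm{Borel}}\big\{\mathsf P(Z\in A,\,Z'\in A)-\mathsf P(Z\in A)^2\big\}\ge\frac14.$$

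**Proof.** Let $Z''$ be an independent copy of $Z$. The orbit relation is $\sigma$-compact, so Fubini's theorem shows that $Z$ and $Z''$ almost surely lie on different orbits.

Let $q_z$ be the image of the uniform law on $[-R,R]$ under $r\mapsto\theta_rz$. Take a finite Borel partition into cells of diameter at most $1/j$. Let $V(z)$ be the unit vector whose coordinates are the square roots of the $q_z$-masses of the cells. Since $\sqrt{ab}\ge\min(a,b)$,

$$\langle V(Z),V(Z')\rangle\ge\max\{0,\,1-|S|/(2R)\}.$$

The measures $q_Z$ and $q_{Z''}$ have disjoint compact supports. Hence, almost surely, $\langle V(Z),V(Z'')\rangle=0$ for all large $j$.

Let $A=\{z:\langle\gamma,V(z)\rangle>0\}$, where $\gamma$ is an independent standard normal vector. Two unit vectors with inner product $c$ both lie in this random half-space with probability $1/4+\arcsin(c)/(2\pi)$. The average over $\gamma$ of $\mathsf P(Z,Z'\in A)-\mathsf P(Z,Z''\in A)$ is therefore

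$$\frac1{2\pi}\mathsf E\big[\arcsin\langle V(Z),V(Z')\rangle-\arcsin\langle V(Z),V(Z'')\rangle\big].$$

Let $j\to\infty$ and then $R\to\infty$. Bounded convergence gives the result. ∎

We need two facts from infinite ergodic theory (Aaronson, 1997, Sections 1.5 and 2.2). Let $\tilde T$ be a conservative transformation preserving a $\sigma$-finite measure $\mu$.

1. The first-return map to a set of finite positive measure preserves the restriction of $\mu$ to that set.
2. (Hopf's theorem.) Let $w>0$ with $\int w\,d\mu=1$, and let $\Psi\in L^1(\mu)$. Then $\sum_{t\le n}\Psi\circ\tilde T^t/\sum_{t\le n}w\circ\tilde T^t$ converges almost everywhere. The limit is the conditional expectation of $\Psi/w$, under $w\,d\mu$, given the invariant $\sigma$-field.

**Proof of Theorem 3.2.** *Step 1: a limit determined by the past and also by the future.* Realize $\{\xi_t\}$ on its sequence space $\Omega$, with shift $T$. The map

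$$\tilde T(\omega,y)=(T\omega,\,y+v_1)$$

is invertible and preserves $\mu=\mathsf P\otimes\mathrm{Leb}$. Let $w(y)$ be the standard normal density. Recurrence gives $\sum_{t\ge1}w(y+S_t)=\infty$ almost everywhere, so $\tilde T$ is conservative.

Write $\bar{\mathbb R}=[-\infty,\infty]$ and $\nu_n=D_n^{-1}\sum_{t=1}^n\delta_{(S_t,e_t)}$. Choose a countable family in $C_c(\mathbb R\times\bar{\mathbb R})$ such that every member of this space is a uniform limit of functions from the family supported in a common compact set. Apply Hopf's theorem to $\Psi(\omega,y)=\psi(y,e_0)$ for $\psi$ in the family.

By (2.1), the denominator in Hopf's ratio may be replaced by $D_n$, and the first marginal of $\nu_n$ converges vaguely to Lebesgue measure. By Fubini's theorem, there is a fixed $y$ for which all the ratios converge almost surely. Hence $\nu_n$ almost surely converges vaguely to a measure $\nu$. It belongs to the compact metrizable space $\mathcal M$ of measures on $\mathbb R\times\bar{\mathbb R}$ with Lebesgue first marginal. Integrating Hopf's limit against $w\,d\mu$ gives

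$$\int w(y)\,\mathsf E\!\int\psi(y+x,e)\,\nu(dx,de)\,dy=\iint\psi(y,e)\,F(de)\,dy. \tag{A.2}$$

The maps $\tilde T$ and $\tilde T^{-1}$ have the same invariant sets, and hence the same Hopf limits. The construction applied to $(S_t,e_t)_{t\le0}$ therefore produces the same $\nu$. Up to null sets, $\nu$ is thus measurable with respect to each of $\sigma(\xi_t:t\le0)$ and $\sigma(\xi_t:t>0)$.

*Step 2: the limit lies on one orbit.* Let $\theta_r$ act on $\mathcal M$ through the map $(x,e)\mapsto(x-r,e)$. We have $S_t\circ T^k=S_{t+k}-S_k$. Finitely many terms do not affect the limit, and its first marginal fixes its normalization. Hence

$$\nu\circ T^k=\theta_{S_k}\nu\quad\text{a.s.} \tag{A.3}$$

The left side is measurable with respect to $\sigma(\xi_t:t>k)$, while $\nu$ is measurable with respect to $\sigma(\xi_t:t\le0)$. Choose $k$ with $\alpha(k)<1/4$. By Lemma A.2, there is a nonrandom $\nu^*$ whose orbit contains $\nu$ with positive probability. This event is shift invariant by (A.3). Mixing implies ergodicity, so the event has probability one.

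*Step 3: the orbit is a point or a circle.* The set $H=\{r:\theta_r\nu^*=\nu^*\}$ is a closed subgroup of $\mathbb R$. Write $\nu=\theta_{U_0}\nu^*$ with $U_0\in\mathbb R/H$. Here $U_0$ is a Borel function of $\nu$, since a continuous injection on a $\sigma$-compact metric space has a Borel inverse on its image. By (A.3),

$$U_k:=U_0\circ T^k=U_0+S_k\pmod H.$$

If $H=\{0\}$, then $S_k=U_k-U_0$ is tight, which contradicts the central limit theorem.

If $H=\mathbb R$, then $\nu=\nu^*$ is the product of Lebesgue measure and a fixed law. By (A.2), this law is $F$. Take $G_u=F$, with any $L$ and any uniform $U$.

Otherwise $H=L\mathbb Z$ for some $L>0$. Then $\nu^*(dx,de)=G_x(de)\,dx$ for an $L$-periodic kernel $G$, and $\nu(dx,de)=G_{U_0+x}(de)\,dx$. Let $\chi(u)=\exp(2\pi iju/L)$ with $j\ne0$. Real variables bounded by one and measurable with respect to the two $\sigma$-fields defining $\alpha(k)$ have covariance at most $4\alpha(k)$ (Hall and Heyde, 1980, Theorem A.5). After rotating by a constant phase, this gives the bound $8\alpha(k)$ for complex variables. Applied to $\chi(U_k)$ and $\chi(U_0)$, it yields

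$$\big|\varphi(2\pi j/L)^k-|\mathsf E\chi(U_0)|^2\big|\le8\alpha(k).$$

Letting $k\to\infty$ shows that $\mathsf E\chi(U_0)=0$ for every $j\ne0$. Hence $U=U_0$ is uniform, and the same inequality gives (3.2). Now (A.2) gives $L^{-1}\int_0^LG_u\,du=F$.

In both remaining cases, $\nu$ puts no mass on $e=\pm\infty$. Vague convergence therefore implies (3.1). ∎

The next lemma passes from fixed to shrinking neighbourhoods. We write $G_u(c)$ for $G_u((-\infty,c])$.

**Lemma A.3.** *Suppose that Assumptions 1, 2 and 4 hold. For every interval $J\subset[-1,1]$, every $c\in\mathbb R\cup\{\infty\}$ and every $A>0$,*

$$\int_{-A}^A\Big|\frac1{D_nh}\sum_{t=1}^nI\Big(\frac{S_t-x}h\in J,\ e_t\le c\Big)-|J|\,G_{U+x}(c)\Big|\,dx\xrightarrow{P}0. \tag{A.4}$$

**Proof.** *Step 1: the process of visits.* Let $\Gamma=[-2A-2,2A+2]$, and let $y_0$ be uniform on $\Gamma$ and independent of $\{\xi_t\}$. Let $0=t_0<t_1<\cdots$ be the times at which $y_0+S_t\in\Gamma$. Put $y_i=y_0+S_{t_i}$ and $\eta_i=I(e_{t_i}\le c)$. The first-return map of $\tilde T$ to $\Omega\times\Gamma$ preserves measure, so $(y_i,\eta_i,v_{t_i})_{i\ge0}$ is stationary.

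Let $W_i=y_i-v_{t_i}$ be the position just before the $i$th visit. Summing over the possible values of $t_i$ shows that, given $(y_0,\dots,y_{i-1},W_i)$, the density of $y_i$ is proportional to $f(\cdot-W_i)$ on $\Gamma$. Write MI for mutual information. Data processing and stationarity give

$$\mathrm{MI}\big(y_i;(y_0,\dots,y_{i-1})\big)\le\mathrm{MI}(y_i;W_i)=\mathrm{MI}(y_0;\,y_0-v_0)<\infty. \tag{A.5}$$

The last quantity is the differential entropy of $y_0-v_0$ minus that of $v_0$. The former is bounded above because the variance is finite, and the latter is at least $-\log\|f\|_\infty$.

*Step 2: redrawing the fine positions costs little entropy.* Let $P_N$ be the law of $(y_i,\eta_i)_{i=1}^N$. Divide $\Gamma$ into $2^j$ equal cells. Let $Q_{N,j}$ be the law obtained by keeping the $\eta_i$ and redrawing each $y_i$ independently and uniformly in its cell. Let $R$ be the uniform law on $\Gamma\times\{0,1\}$. With KL denoting relative entropy, put

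$$\kappa_N=\mathrm{KL}(P_N\|R^N),\qquad\kappa_{N,j}=\mathrm{KL}(Q_{N,j}\|R^N).$$

The chain rule and (A.5) give $\kappa_N\le CN$. The density of $Q_{N,j}$ is the conditional expectation, under $R^N$, of the density of $P_N$ given the cells and the $\eta_i$. Hence $\kappa_{N,j}\uparrow\kappa_N$ as $j\to\infty$, and $\mathrm{KL}(P_N\|Q_{N,j})=\kappa_N-\kappa_{N,j}$.

Both $\kappa_N$ and $\kappa_{N,j}$ are superadditive in $N$, because the processes are stationary and $R^N$ is a product. Fekete's lemma and an interchange of suprema give

$$\epsilon_j:=\lim_{N\to\infty}\frac{\mathrm{KL}(P_N\|Q_{N,j})}N=\sup_N\frac{\kappa_N}N-\sup_N\frac{\kappa_{N,j}}N\longrightarrow0\quad\text{as }j\to\infty. \tag{A.6}$$

*Step 3: a deterministic number of visits.* Let $N$ be deterministic, with $h\to0$ and $Nh\to\infty$. Define

$$r_N(y)=\frac1{Nh}\sum_{i=1}^N\eta_i\,I\Big(\frac{y_i-y}h\in J\Big),\qquad r(y)=\frac{I(y\in\Gamma)}{|\Gamma|}\,G_{U+y-y_0}(c).$$

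Let $r_{N,j}$ equal $(N|E|)^{-1}\sum_{i=1}^N\eta_iI(y_i\in E)$ on each cell $E$, and zero outside $\Gamma$. Put

$$\bar r_N(y)=\int_Jr_{N,j}(y+hz)\,dz,\qquad\Delta=\|r_N-\bar r_N\|_1.$$

Under $Q_{N,j}$, condition on the cells and the $\eta_i$. The $y_i$ are then independent, $r_N$ has mean $\bar r_N$, and its integrated variance is at most $2/(Nh)$. The conditional mean of $\Delta$ is therefore at most $C(Nh)^{-1/2}$. Moving one $y_i$ within its cell changes $\Delta$ by at most $4/N$. As in Devroye (1991), the bounded differences inequality gives, for fixed $\delta>0$ and large $Nh$,

$$Q_{N,j}(\Delta>\delta)\le\exp(-N\delta^2/32).$$

For any laws $P,Q$ and any event $E$, we have $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Hence

$$\limsup P_N(\Delta>\delta)\le32\,\epsilon_j/\delta^2. \tag{A.7}$$

Since $F$ has no atoms, $\nu$ gives no mass to the line $e=c$. Theorem 3.2 then shows that $r_{N,j}$ converges almost surely to $r^{(j)}$, the function of cell averages of $r$. Thus $\|\bar r_N-|J|r^{(j)}\|_1\to0$ almost surely for fixed $j$. Also $\|r^{(j)}-r\|_1\to0$ almost surely as $j\to\infty$. Together with (A.6) and (A.7), this gives

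$$\|r_N-|J|\,r\|_1\xrightarrow{P}0. \tag{A.8}$$

*Step 4: the actual number of visits.* For $N\le N'$ and a common $h$, we have $\|r_{N'}-r_N\|_1\le4(N'-N)/N'$. A finite grid therefore makes (A.8) uniform over $\delta\sqrt n\le N\le\sqrt n/\delta$, for each $\delta>0$.

Let $N_n$ be the number of visits during times $1,\dots,n$. Then $N_n/D_n\to|\Gamma|$ almost surely, so (2.1) gives

$$\big\|(N_n/D_n)\,r_{N_n}-|\Gamma||J|\,r\big\|_1\xrightarrow{P}0.$$

If $h\le1$ and $|y_0|\le A+1$, the substitution $y=y_0+x$ shows that this norm bounds the left side of (A.4). The event $|y_0|\le A+1$ has probability $1/2$ and is independent of that left side. This proves the lemma. ∎

**Proof of Theorem 3.3.** Put $z_t=(X_t-x)/h$ and

$$\mu_{n,x}=\frac1{D_nh}\sum_{t=1}^nI(|z_t|\le1)\,\delta_{(z_t,e_t)}.$$

Since $X_0$ is finite and $A$ is arbitrary, (A.4) also holds with $x-X_0$ in place of $x$ in the integrand. Apply it to all $J$ with rational endpoints and all $c\in\mathbb Q\cup\{\infty\}$. By diagonalization, every subsequence has a further subsequence along which $\mu_{n,x}$ converges weakly to $dz\otimes G_u$ on $[-1,1]\times\mathbb R$, for almost every $(\omega,x)$. Here $u=U+x-X_0$. Fix such a pair for which the quantiles of $G_u$ are unique.

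Let $\tilde e_t=(Y_t-m(x))/\sigma(x)$. Assumption 3 gives $\tilde e_t=(1+o(1))e_t+o(1)$ uniformly over $|z_t|\le1$. The measure $\tilde\mu_{n,x}$ formed with $\tilde e_t$ in place of $e_t$ therefore has the same weak limit.

Write $a_k=m(x)+\sigma(x)a_k'$ and $h^jd_j=\sigma(x)d_j'$. Minimizing (2.2) is equivalent to minimizing the convex function

$$\sum_{k=1}^M\int K(z)\Big[\rho_{\tau_k}\Big(e-a_k'-\sum_jd_j'z^j\Big)-\rho_{\tau_k}(e)\Big]\tilde\mu_{n,x}(dz,de).$$

The integrands are bounded and continuous. This function therefore converges pointwise to

$$\sum_{k=1}^M\int K(z)\,\Lambda_k\Big(a_k'+\sum_jd_j'z^j\Big)dz,\qquad\Lambda_k(a)=\int[\rho_{\tau_k}(e-a)-\rho_{\tau_k}(e)]\,G_u(de).$$

The unique minimizer of $\Lambda_k$ is $c_k(u)$, and $K$ is positive on an interval. The limit thus has the unique minimizer $a_k'=c_k(u)$, $d_j'=0$.

Pointwise convergence of finite convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). By convexity, the minimizers converge to the unique minimizer of the limit. Hence $\hat m(x)\to m(x)+\sigma(x)\bar c(u)$ almost everywhere along the further subsequence. This proves (3.3). ∎

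**Proof of Corollary 3.1.** The conditions of (i) exclude (3.2). Hence $G_u=F$, and Theorem 3.3 applies with $\bar c=0$. For (ii), apply Theorem 3.1 with a nonzero $b$, choosing $L$ with $\lambda(L)\le r$ or with $\lambda(L)=0$, respectively. ∎

**Proof of Corollary 3.2.** Consider the observable measures $\sum_{t\le n}\delta_{(X_t,Y_t)}/\sum_{t\le n}I(0\le X_t\le1)$. By Theorem 3.2, they converge vaguely, almost surely, in model $i$. The limit has Lebesgue first marginal. Its conditional law at $x$ is $G^{(i)}_{u+x}$ translated by $m_i(x)$, for some $u$.

The data have the same law in both models, so some path has both properties. Put $d=m_1-m_2$. Then there are $u_1,u_2$ such that, for almost every $x$,

$$G^{(2)}_{u_2+x}\ \text{ is the translate of }\ G^{(1)}_{u_1+x}\ \text{ by }d(x). \tag{A.9}$$

Taking smallest medians writes $d$ as a difference of two measurable periodic functions.

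Choose $s_j\to\infty$ tending to zero modulo both periods. Then $d(\cdot+s_j)\to d$ in measure on bounded intervals. If $d$ has a limit at $+\infty$, it must therefore be a finite constant. Averaging (A.9) over long intervals shows that the two marginal error laws differ by a translation by this constant. Both are symmetric about zero, so $d=0$. ∎

**Proof of Theorem 4.1.** (i) Let $n\ge3$, $\omega=2\sqrt{\log n}$, $L=2\pi/\omega$ and $\epsilon=4/n^2$. By Poisson summation, $v_t\bmod L$ has density $f_L/L$, where

$$f_L(u)=1+2\sum_{j\ge1}e^{-j^2\omega^2/2}\cos(j\omega u)\ge1-\epsilon.$$

Independently for each $t$, and given $v_t$, set $w_t=v_t\bmod L$ with probability $(1-\epsilon)/f_L(v_t)$. Otherwise draw $w_t$ afresh from the uniform law on $\mathbb T$. Then $w_t$ is exactly uniform, and a fresh draw occurs with probability $\epsilon$. Define $U_t$ as in Lemma A.1. Let $\{z_t\}$ be an independent sequence of i.i.d. standard normal variables, and put $a=\omega^{-s}$.

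The first model has

$$m=0,\qquad e_t=z_t+a\cos(\omega U_t).$$

Lemma A.1 gives $\alpha(1)=0$. The pair $(U_t,z_t)$ is independent of the past. Hence so is $e_t$, which is symmetric, has a positive continuous density, and has variance at most 2.

For $u\in\mathbb T$, model $u$ has $m_u(x)=a\cos(\omega(u+x))$ and errors $z_t$. All these models belong to the stated subclass of $\mathcal P$.

With probability at least $1-4/n$, there is no fresh draw during times $1,\dots,n$. The sample from the first model then coincides with the sample from model $u=U_0$. Note that $U_0$ is independent of $\{(v_t,z_t)\}$. With probability $2/3$, we have $|m_{U_0}(x_0)|\ge a/2$. When both events occur, any estimate differs by at least $a/4$ from one of the two targets. Hence

$$2\sup\mathsf P\big(|\tilde m-m(x_0)|\ge a/4\big)\ge\frac23-\frac4n,$$

where the supremum is over the models just constructed. This proves (i) with $c=2^{-s-2}$.

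(ii) Let $\ell=k_0+1$, and let $f_j$ be the $\mathsf N(0,j)$ density. Let $H$ be a Schwartz function whose Fourier transform $\hat H$ is real, even, supported in $[-1,1]$, and equal to one near zero. Put $W=\{\log n/(8\ell)\}^{1/2}$ and define

$$\kappa(x)=\frac1{2\pi}\int e^{-i\omega(x-x_0)}\hat H(\omega/W)\,e^{\ell\omega^2/2}\,d\omega,\qquad\tilde m=\frac1{D_{n-\ell}}\sum_{t=1}^{n-\ell}\kappa(X_t)Y_{t+\ell},$$

with $\tilde m=0$ if $D_{n-\ell}=0$. Since $e^{\ell W^2/2}=n^{1/16}$, three integrations by parts give, for large $n$,

$$|\kappa(x)|\le Cn^{1/8}(1+|x|)^{-3}. \tag{A.10}$$

Let $r=m*f_\ell$ and $\vartheta=\int\kappa r$. We have $(\kappa*f_\ell)(x)=WH(W(x-x_0))$. The function $H$ integrates to one and all its moments of positive order vanish. Taylor's theorem therefore gives

$$|\vartheta-m(x_0)|\le CW^{-s}. \tag{A.11}$$

Put $\psi=\kappa r-\vartheta I_{[0,1]}$. This function has integral zero and obeys a bound of the form (A.10). On the event $D_{n-\ell}>0$,

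$$D_{n-\ell}(\tilde m-\vartheta)=\sum_t\psi(X_t)+\sum_t\kappa(X_t)\{m(X_{t+\ell})-r(X_t)\}+\sum_t\kappa(X_t)e_{t+\ell}.$$

In the second sum, the $t$th term has mean zero given $v_1,\dots,v_t$. In the third sum, $e_{t+\ell}$ has mean zero and is independent of $\sigma(\xi_j:j\le t)$. Within each of these sums, terms at least $\ell$ apart are thus orthogonal. The density of $X_t$ is at most $t^{-1/2}$, so each sum has second moment at most $C\sqrt n\,\|\kappa\|_2^2\le Cn^{3/4}$.

For the first sum, $\int\psi=0$ and $\|f_j'\|_\infty\le C/j$ give

$$\big|\mathsf E[\psi(X_{t+j})\mid X_t]\big|=\Big|\int\psi(y)\{f_j(y-X_t)-f_j(-X_t)\}\,dy\Big|\le Cn^{1/8}/j.$$

Also $\mathsf E|\psi(X_t)|\le Cn^{1/8}t^{-1/2}$ and $\mathsf E\psi^2(X_t)\le Cn^{1/4}t^{-1/2}$. The first sum therefore has second moment at most $Cn^{3/4}\log n$.

The law of $D_n$ is the same throughout $\mathcal P$. By (2.1), $\tilde m-\vartheta=O_P(n^{-1/8}\sqrt{\log n})$ uniformly over $\mathcal P$. Together with (A.11), this proves (ii). ∎
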